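# Filter Order versus Actuator Travel in Dynamic Inversion Stabilized Control of Uncertain MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a higher-order filter can reduce the actuator travel $\int\|\dot u\|\,dt$ of the dynamic inversion controller of Quan, Du and Cai. The plant has $m\ge2$ inputs and an unknown strongly monotone input nonlinearity whose slope bounds have ratio $\kappa$. Travel is measured from rest, under time-invariant uncertainties, relative to the net input change required. The original filter has $m$ states and infinite gain margin, and its worst-case travel ratio is at least $\kappa$. It is proved that every filter matrix with $d$ states and infinite gain margin has ratio at least $c_{m,d}\,\kappa^{(m-1)/(2d-m-1)}$, already on linear plants. Without the gain margin, the bound holds with exponent $(m-1)/(2d-2)$. Conversely, an explicit filter with $N(m-1)+1$ states and sufficiently high bandwidth has ratio at most $C_N\kappa^{1/(2N-1)}$ on the whole nonlinear class. Hence, among filters with infinite gain margin, exactly $N(m-1)+1$ states are necessary and sufficient for this growth rate.

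## I. Introduction

In [1], Quan, Du and Cai stabilize a class of multi-input multi-output (MIMO) systems by lumping all uncertainties into one disturbance and cancelling it through a low-pass filter matrix $Q$. Two practical merits are put forward. The controller needs few integrators, and in simulation it has a small value of the index $E(t)=\int_0^t\|\dot u\|\,ds$, a common measure of control effort [2]. However, only the filter $Q=1/(\epsilon s+1)$ is analyzed, and no bound on $E$ is given. It is therefore natural to ask how small $E$ can be made with a given number of integrators.

Three lines of earlier work are related to this question. The first concerns similar uncertain plants. Disturbance observers for nonlinear MIMO systems were designed in [3]. Stabilizing PI and PID gains for nonaffine systems were given in [4], and the exact gain regions were found in [5]. These results do not address the least possible travel. The second line concerns a known linear plant, for which $E$ is the $L^1$ norm of an impulse response. Such norms were minimized in [6], and the controller order needed for a monotonic output was studied in [7]. The third line concerns path lengths in optimization. For condition number $\kappa$, gradient flow has relative length $O(\sqrt\kappa)$ on strongly convex functions and $O(\sqrt{\log\kappa})$ on quadratics; see [8] and its references. Dimension-dependent bounds for chasing nested convex sets were obtained in [9]. These works do not bound the length in terms of the number of states of a linear controller. Moreover, the input nonlinearity in [1] need not be a gradient.

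In this paper, a tradeoff between filter order and travel is established, which appears to be new. The main result is a lower bound for arbitrary filter matrices, including coupled and nonsymmetric ones with complex or repeated poles. For filters with infinite gain margin, its exponent is attained whenever $m-1$ divides $d-1$, and hence at every order when $m=2$. The attaining filter adds to the controller of [1] a bank of untuned viscous dampers, a classical device in vibration theory [10]. One input channel is left undamped, which is what allows the number of states to meet the lower bound.

## II. Problem Formulation and Travel Ratio

### A. Problem Formulation

Consider the system
$$\dot x=Ax+Bv,\qquad v=h(t,u)+\sigma(t,x),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $m\ge2$, and $h,\sigma$ are unknown $C^1$ functions. All norms are Euclidean or induced.

**Assumption 1.** The matrix $A$ is Hurwitz. A matrix $C$ is given with $\det(C^TB)\ne0$ and $C^TA=-\Lambda C^T$, where $\Lambda$ is diagonal and positive.

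**Assumption 2.** $h(t,0)=0$, $\|\partial h/\partial t\|\le l_{h_t}\|u\|$, $\|\partial h/\partial u\|\le\overline l_{h_u}$, and the symmetric part of $\partial h/\partial u$ is at least $I$.

**Assumption 3.** $\|\sigma\|\le k_\sigma\|x\|+\delta_\sigma(t)$, $\|\partial\sigma/\partial x\|\le l_{\sigma_x}$ and $\|\partial\sigma/\partial t\|\le l_{\sigma_t}\|x\|+d_\sigma(t)$, with $\delta_\sigma,d_\sigma$ bounded.

**Remark 1.** This is the setting of [1] after its output redefinition. The term $-K^Tx$ appearing there is absorbed into $\sigma$, and the input is scaled so that the lower slope bound is one.

With $G=(sI+\Lambda)^{-1}C^TB$, the controller of [1] is $u=-(I-Q)^{-1}QG^{-1}C^Tx$. Since $C^Tx=Gv$, it closes the loop
$$u=-Q(v-u).\tag{2}$$

A *filter* is any stable, strictly proper, real rational $m\times m$ matrix $Q$ with $Q(0)=I$. Its *order* $d$ is its McMillan degree, so $d\ge m$. It has *infinite gain margin* if
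$$\det(I+Q(s)\Delta)\ne0\quad\text{for }\operatorname{Re}s\ge0\text{ and all real }\Delta\text{ with }\Delta+\Delta^T\ge0.$$
In other words, (2) is stable for constant $\sigma$ and every $h=(I+\Delta)u$ satisfying Assumption 2, however large $\overline l_{h_u}$ is. The filter of [1] has this property, and the stability condition in [1, Theorem 2] does not involve $\overline l_{h_u}$.

### B. Travel Ratio

Let $h$ and $\sigma$ be time invariant, and let the plant and the controller start from zero. To hold $x=0$, the input must move from $0$ to the unique solution $u^*$ of $h(u^*)+\sigma(0)=0$. Fix $l_{\sigma_x}\ge0$. For $\kappa\ge2$, the *travel ratio* is
$$\Gamma(Q,\kappa)=\sup_{h,\sigma}\ \frac1{\|u^*\|}\int_0^\infty\|\dot u\|\,dt.\tag{3}$$
The supremum is over time-invariant $h,\sigma$ satisfying Assumptions 2–3 with $\overline l_{h_u}=\kappa$ and $\sigma(0)\ne0$. The objective is to find the least growth of $\Gamma$ in $\kappa$ at a fixed filter order. The filter may depend on $\kappa$.

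## III. Damped Dynamic Inversion Stabilized Control

In this section, the filter is defined, a lemma is proved for its undamped channel, and the closed loop is analyzed.

### A. Filter Redefinition

For an integer $N\ge1$, put $\gamma=\kappa^{1/(2N-1)}$ and $\alpha_k=\gamma^{2k}$. Define $Q=\operatorname{diag}(Q_1,Q_2,\dots,Q_2)$ by
$$Q_1=\frac1{1+\epsilon s},\qquad Q_2=\Big(1+\epsilon s+\sum_{k=1}^{N-1}\frac{\alpha_k\epsilon s}{\epsilon s+\alpha_k}\Big)^{-1}.\tag{4}$$
The Hermitian part of $Q^{-1}$ is at least $I$ for $\operatorname{Re}s\ge0$. So $Q$ is a filter of order $N(m-1)+1$ with infinite gain margin.

Let $P=\operatorname{diag}(0,1,\dots,1)$. With states $\zeta_k$ in the range of $P$, the loop (2) becomes
$$\epsilon\dot u=-v-\sum_{k=1}^{N-1}\alpha_k(Pu-\zeta_k),\qquad \epsilon\dot\zeta_k=\alpha_k(Pu-\zeta_k).\tag{5}$$
It is implemented without differentiation by using $u+\epsilon^{-1}(C^TB)^{-1}C^Tx$ as a state in place of $u$.

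### B. The Undamped Channel

The following lemma shows that a contracting flow cannot oscillate in one coordinate alone. Write $\xi=(\xi_1,\bar\xi)$ with $\xi_1\in\mathbb R$, and likewise $F=(F_1,\bar F)$.

**Lemma 1.** Let $F$ be $C^1$, with $F(0)=0$ and $(F(\xi)-F(y))^T(\xi-y)<0$ for $\xi\ne y$. Then every solution of $\dot\xi=F(\xi)$ satisfies
$$\int_{t_0}^{t_1}|\dot\xi_1|\,dt\le2\|\xi(t_0)\|+3\int_{t_0}^{t_1}\|\dot{\bar\xi}\|\,dt.$$

*Proof.* Let $U_\pm=\{\xi:\pm F_1(\xi)\ge\|\bar F(\xi)\|\}$. For distinct $\xi\in U_+$ and $y\in U_-$, put $\delta=F_1(\xi)-F_1(y)$. Then $\delta\ge\|\bar F(\xi)-\bar F(y)\|$, so the hypothesis gives $\delta(\xi_1-y_1)<\delta\|\bar\xi-\bar y\|$. Hence $\xi_1-y_1\le\|\bar\xi-\bar y\|$.

As in McShane's extension formula, define
$$\ell(\bar y)=\sup_{\xi\in U_+}\big(\xi_1-\|\bar\xi-\bar y\|\big).$$
Since $0\in U_+\cap U_-$, the function $\ell$ is finite and 1-Lipschitz, with $\ell(0)=0$. Moreover, $e=\xi_1-\ell(\bar\xi)$ is nonpositive on $U_+$ and nonnegative on $U_-$.

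Along a solution, $|\dot e-\dot\xi_1|\le\|\dot{\bar\xi}\|$ almost everywhere. At almost every time with $|\dot\xi_1|>\|\dot{\bar\xi}\|$, it follows that $e\ne0$ and that $e$ and $\dot\xi_1$ have opposite signs. There $\frac d{dt}|e|\le-|\dot\xi_1|+\|\dot{\bar\xi}\|$. At the other times, $\frac d{dt}|e|\le2\|\dot{\bar\xi}\|$. In both cases
$$\tfrac d{dt}|e|\le-|\dot\xi_1|+3\|\dot{\bar\xi}\|,$$
and integration gives the claim. $\square$

### C. Performance Analysis

**Theorem 1.** Suppose Assumptions 1–3 hold and the controller is (5).

i) There are $\epsilon_1,C_1>0$, independent of $\kappa$ and $\overline l_{h_u}$, such that for $0<\epsilon\le\epsilon_1$ all solutions are bounded and
$$\limsup_{t\to\infty}\|x\|\le C_1\epsilon\limsup_{t\to\infty}\,(l_{h_t}\delta_\sigma+d_\sigma).$$

ii) There are $\epsilon_2=\epsilon_2(A,B,l_{\sigma_x},N,\kappa)>0$ and a constant $C_N$, depending only on $N$, such that for $0<\epsilon\le\epsilon_2$,
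$$\Gamma(Q,\kappa)\le C_N\,\kappa^{1/(2N-1)}.$$

*Proof. Step 1 (stability).* Put $p=\epsilon\dot u$, $q_k=\epsilon\dot\zeta_k$ and $R^2=\|p\|^2+\sum_k\|q_k\|^2$. Differentiating (5) gives
$$\epsilon R\dot R\le-\|p\|^2-\sum_k\alpha_k\|Pp-q_k\|^2+\epsilon R\|g\|\le-\frac{R^2}{2N}+\epsilon R\|g\|,\tag{6}$$
where $g=\partial_th+\partial_t\sigma+(\partial_x\sigma)\dot x$. Since $v=-p-\sum_k q_k$, one has $\|v\|\le\sqrt N R$. Also,
$$\|u\|\le\|h\|\le\|v\|+k_\sigma\|x\|+\delta_\sigma.$$
Let $X$ be the square root of a quadratic Lyapunov function for $A$, and let $\varrho=l_{h_t}\delta_\sigma+d_\sigma$. Then, almost everywhere,
$$\dot R\le-\frac R{2N\epsilon}+L(R+X)+\varrho,\qquad \dot X\le-c_0X+LR,$$
with $L,c_0>0$ independent of $\epsilon,\kappa,\overline l_{h_u}$. For small $\epsilon$ and every $\lambda\in[2L/c_0,\,1/(8NL\epsilon)]$, it follows that
$$\frac d{dt}(R+\lambda X)\le-\frac R{4N\epsilon}-\frac{c_0\lambda}2X+\varrho\le-\frac{c_0}2(R+\lambda X)+\varrho.\tag{7}$$
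The largest $\lambda$ gives i).

*Step 2 (constant $\sigma$).* Now let $h$ be time invariant with $\overline l_{h_u}=\kappa$, and let $\sigma$ be constant. Use the fast time $\tau=t/\epsilon$, with derivative denoted by a prime. In this step, $\lesssim$ hides constants depending only on $N$.

The state $\xi=(u-u^*,\zeta_1-Pu^*,\dots,\zeta_{N-1}-Pu^*)$ obeys an equation $\xi'=F(\xi)$ with $F(0)=0$. For the difference $\delta\xi$ of any two states,
$$(\delta F)^T\delta\xi\le-\|\delta u\|^2-\sum_k\alpha_k\|P\delta u-\delta\zeta_k\|^2.$$
So Lemma 1 applies. Comparison with $\xi=0$ also gives
$$\|\xi\|\lesssim\|u^*\|,\qquad\int_0^\infty\|q_k\|^2d\tau\lesssim\alpha_k\|u^*\|^2.\tag{8}$$

By (6), the speed $R=\|\xi'\|$ is nonincreasing, and $R(0)=\|\sigma\|\le\kappa\|u^*\|$. Put $E_k=\int_0^{1/\alpha_k}R\,d\tau$. Then
$$R(1/\alpha_k)\le\alpha_kE_k,\qquad E_{N-1}\le\gamma\|u^*\|.$$
Fix $1\le k\le N-1$. Use $\|Pp\|\le\|Pp-q_k\|+\|q_k\|$, and use $\|q_i\|\le\|Pp-q_i\|+\|Pp\|$ for $i>k$. Together with (6), these give
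$$\|\bar\xi'\|\lesssim\sqrt{-RR'/\alpha_k}+\sum_{i\le k}\|q_i\|.$$
Integrate over $[1/\alpha_k,1/\alpha_{k-1}]$. Lemma 1, (8) and the Cauchy–Schwarz inequality yield
$$E_{k-1}-E_k\lesssim\|u^*\|+\sqrt{(E_{k-1}-E_k)E_k}+\gamma\|u^*\|.$$
Thus $E_{k-1}\lesssim E_k+\gamma\|u^*\|$. By induction,
$$R(1)\le\int_0^1R\,d\tau\lesssim\gamma\|u^*\|.\tag{9}$$

*Step 3 (state-dependent $\sigma$).* For any plant in (3), inequality (7) holds with $\varrho=0$. Its largest $\lambda$ gives $X\le8NL\epsilon\kappa\|u^*\|$ at all times. So $\sigma(x)-\sigma(0)=O(\epsilon)\|u^*\|$, uniformly over the class.

The Lipschitz constant of $F$ is bounded in terms of $N$ and $\kappa$. By Gronwall's inequality, for $0\le\tau\le1$ the speed $R$ differs by $O(\epsilon)\|u^*\|$ from that of Step 2 with the constant $\sigma(0)$. The smallest $\lambda$ in (7) bounds the remaining travel:
$$\int_\epsilon^\infty\|\dot u\|\,dt\le4N\Big(R+\frac{2L}{c_0}X\Big)\Big|_{t=\epsilon}.$$
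Together with (9), this proves ii) for small $\epsilon$. $\square$

**Remark 2.** By i), the ultimate boundedness and convergence established in [1, Theorem 2] are kept, even if $\kappa$ underestimates the true slope ratio. The design is collected below.

| | Procedure |
|---|---|
| *Step 1* | Choose $A$, $C$ and $\Lambda$ as in [1]. |
| *Step 2* | Choose $N$ and set $\alpha_k=\kappa^{2k/(2N-1)}$ for $k=1,\dots,N-1$. |
| *Step 3* | Attach the dampers in (5) to all input channels but one. |
| *Step 4* | Take $\epsilon$ small enough for Theorem 1. |

## IV. A Lower Bound for Every Filter

The following theorem shows that the filter (4) has no state to spare.

**Theorem 2.** Suppose Assumption 1 holds, $m\ge2$, $\kappa\ge2$, and $Q$ is any filter of order $d$. Put $\nu=(d-1)/(m-1)$. Then, with $c_{m,d}>0$ depending only on $m$ and $d$:

i) $\Gamma(Q,\kappa)\ge c_{m,d}\,\kappa^{1/(2\nu)}$;

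ii) if $Q$ has infinite gain margin, then $\Gamma(Q,\kappa)\ge c_{m,d}\,\kappa^{1/(2\nu-1)}$.

Both bounds remain true when (3) is restricted to linear $h$ and constant $\sigma$.

*Proof.* See Appendix.

**Corollary 1.** Fix $m\ge2$ and $N\ge1$, and let Assumption 1 hold. Filters $Q_\kappa$ of order at most $d$, with infinite gain margin and
$$\Gamma(Q_\kappa,\kappa)=O\big(\kappa^{1/(2N-1)}\big)\quad\text{as }\kappa\to\infty,$$
exist if and only if $d\ge N(m-1)+1$. For $m=2$, the same holds without the gain margin requirement.

*Proof.* Sufficiency is Theorem 1. A smaller order has $\nu<N$ and is excluded by Theorem 2 ii). If $m=2$, a smaller order has $\nu\le N-1$ and is excluded by Theorem 2 i). $\square$

**Remark 3.** Theorem 2 also limits controllers with other structures. Let $u=-K_c(s)x$ be any proper linear controller of order $d_c$ that stabilizes (1) for $h=u$ and rejects constant $\sigma$. Put $L_c=K_c(sI-A)^{-1}B$. Then the loop is (2) with the filter $Q=(I+L_c)^{-1}L_c$, whose order is at most $d_c+n$.

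**Remark 4.** Two cases are not settled exactly. With infinite gain margin and noninteger $\nu$, the best exponent is only shown to lie between $1/(2\nu-1)$ and $1/(2\lfloor\nu\rfloor-1)$. Without the gain margin, the lower end of this interval is $1/(2\nu)$. The constants have not been optimized.

## V. Examples

### A. The First-Order Filter

Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Let $h$ act as $I+\sqrt{\kappa^2-1}\,J$ on the first two channels and as the identity on the others. Take $\sigma$ constant and supported on those two channels. For $Q=1/(\epsilon s+1)$, the loop is $\epsilon\dot u=-h(u-u^*)$. Hence
$$\|\dot u\|=\frac\kappa\epsilon e^{-t/\epsilon}\|u^*\|,\qquad E(\infty)=\kappa\|u^*\|.$$
The input spirals toward $u^*$, and no choice of $\epsilon$ shortens the spiral.

### B. Two and Three Inputs

The aircraft and the quadrotor in [1] have two and three inputs, respectively. For these input dimensions, Corollary 1 gives the following least orders of filters with infinite gain margin.

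| Travel ratio | $O(\kappa)$ | $O(\kappa^{1/3})$ | $O(\kappa^{1/5})$ | $O(\kappa^{1/7})$ |
|---|---|---|---|---|
| $m=2$ | 2 | 3 | 4 | 5 |
| $m=3$ | 3 | 5 | 7 | 9 |

## VI. Conclusion

The actuator travel of dynamic inversion control has been studied for strongly monotone input uncertainties with $m\ge2$. Three results were obtained: (i) a lower bound for every filter matrix in terms of its order, (ii) a damped filter with $N(m-1)+1$ states whose travel ratio is $O(\kappa^{1/(2N-1)})$ on the nonlinear class for small $\epsilon$, and (iii) the minimality of this number of states among filters with infinite gain margin. The exact exponent in the cases of Remark 4 remains open.

## Appendix: Proof of Theorem 2

The proof follows the product of the $m-1$ largest eigenvalues of the symmetric part of $Q$, slightly shifted, along the positive real axis. It shows that all poles but one can each account for a factor of order at most $\Gamma^2$ in this product.

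Let $\Gamma$ be the supremum (3) over linear $h$ and constant $\sigma$, and assume it is finite. Throughout, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $m$ and $d$, and $j=\sqrt{-1}$. Put
$$\eta=\frac2\kappa\ \text{ for part i)},\qquad\eta=\frac1{\Gamma\kappa}\ \text{ for part ii)}.$$
Both parts follow from the single inequality
$$\eta^{m-1}\,\Gamma^{2(d-1)}\gtrsim1.\tag{10}$$

Define
$$S(z)=\eta I+\tfrac12\big(Q(1/z)+Q(1/z)^T\big),\qquad f_e(z)=e^TS(z)e\quad(e\in\mathbb R^m\setminus\{0\}).$$
Then $S(0)=\eta I$ and $S(\infty)=(1+\eta)I$. A real subspace $V$ is identified with a matrix whose columns are an orthonormal basis of it. Write $S_V=V^TSV$ and $Q_V=V^TQV$. A *plane* is a two-dimensional real subspace.

Let $(A_Q,B_Q,C_Q)$ be a minimal real realization of $Q$. Let $r_1\le\dots\le r_d$ be the reciprocals of the moduli of the eigenvalues of $A_Q$. A function is *pole-free on $(a,c)$* if it is analytic for $a<|z|<c$. The following fact is used repeatedly.

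**(F)** If $(a,c)$ contains $k$ of the $r_i$, then $S_U$ is pole-free on $(a,c)$ for some real subspace $U$ of codimension at most $k$. If $k=1$ and that number is $r$, then $(1+z/r)S(z)$ is also pole-free on $(a,c)$.

Indeed, take $U=\ker(P_0B_Q)$, where $P_0$ is the real spectral projector of $A_Q$ for those $k$ eigenvalues. If $k=1$, the eigenvalue is simple, real and negative.

### A. Frequency Conditions

**Lemma 2.** $\Gamma\ge1$. For $z\ne0$ with $\operatorname{Re}z\ge0$, one has $f_e(z)\notin(-\infty,0]$. For a plane $V$, write $Q_V(1/z)+\eta I=S_V(z)+\phi(z)J$. Then, for the same $z$,
$$\det(S_V-\mu I)+(\omega+\phi)^2\ne0\qquad\text{for }\omega\in\mathbb R,\quad 0\le\mu\le\frac{|\omega|}{4\Gamma}.\tag{11}$$
Moreover, $\det S_V$ has an analytic square root $\psi$ with $\operatorname{Re}\psi>|\operatorname{Im}\phi|$.

*Proof.* Let $h=Hu$, where $H=I+\Delta$, $\Delta+\Delta^T\ge0$ and $\|\Delta\|\le\kappa/2$. Let $\sigma=-Hu^*$. By (2), the Laplace transform of $\dot u$ is $Tu^*$, where
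$$T=(I+Q\Delta)^{-1}QH.$$
Since $u^*$ is an arbitrary real vector, $\|T(s)\|\le\sqrt2\,\Gamma$ for $\operatorname{Re}s\ge0$. Also $T(0)=I$, which gives $\Gamma\ge1$. Since $\|H^{-1}\Delta\|\le1$,
$$\|(I+Q\Delta)^{-1}\|=\|I-TH^{-1}\Delta\|\le3\Gamma.\tag{12}$$

For a unit vector $e$, take $\Delta=ee^T/y$ with $y\ge\eta$. By (12) in part i), and by the gain margin in part ii), $y+e^TQe\ne0$. This proves the claim on $f_e$.

Next let $\Omega=\eta I+\omega J$, which is a multiple of a rotation. The left side of (11) equals $\det(Q_V+\Omega-\mu I)$.

If $\|\Omega\|\ge2/\kappa$, then (12) with $\Delta=V\Omega^{-1}V^T$ gives $\|\Omega(Q_V+\Omega)^{-1}\|\le3\Gamma$. So the least singular value of $Q_V+\Omega$ is at least $\|\Omega\|/(3\Gamma)>\mu$, and (11) holds.

The case $\|\Omega\|<2/\kappa$ occurs only in part ii). Then $\mu<\eta$, and (11) follows from the gain margin with $\Delta=V(\Omega-\mu I)^{-1}V^T$.

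Finally, for $\mu=0$ the quadratic (11) in $\omega$ has no real root. For real $z$ its roots are conjugate. By continuity, for every $z$ it has one root on each side of the real axis. The roots are $-\phi\pm j\psi$ with $\psi^2=\det S_V$. Hence $|\operatorname{Re}\psi|>|\operatorname{Im}\phi|$, and the principal square root has the stated property. $\square$

In particular, $S(r)>0$ for $r>0$. Apply the Schwarz–Pick lemma to $\sqrt{f_e}$ and $\psi$, which map the right half-plane into itself. For $0<a\le b$ and every plane $V$, it gives
$$\Big(\frac ab\Big)^2\le\frac{f_e(b)}{f_e(a)}\le\Big(\frac ba\Big)^2,\qquad\frac{\det S_V(b)}{\det S_V(a)}\le\Big(\frac ba\Big)^2.\tag{13}$$

**Lemma 3.** Let $f=f_e$. If $f$ is pole-free on $(a,c)$, then
$$f(b)\lesssim f(a)+\frac bcf(c)\qquad(a\le b\le c).\tag{14}$$
If also $c\ge16a$, its Laurent coefficient $f_1$ satisfies
$$|f_1|\lesssim\frac{f(c)}c,\qquad|f(z)-f_1z|\lesssim f(a)+\frac{|z|^2}{c^2}f(c)\qquad(4a\le|z|\le c/4).\tag{15}$$
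If instead $(1+z/r)f$ is pole-free on $(a,c)$, where $a<r<c$, then
$$f(b)\lesssim\frac baf(a)+\frac{b^2}{rc}f(c)\qquad(a\le b\le r).\tag{16}$$

*Proof.* Write $f=p/\prod_i(z-z_i)$ in lowest terms, and let $y>0$. By (13), $|p|\lesssim f(y)\prod_i(y+|z_i|)$ on $[y,2y]$. By scaling and equivalence of norms on polynomials of bounded degree, the same bound holds on $|z|=y$. If no $|z_i|$ lies in $(y/2,2y)$, then $|z-z_i|\ge(y+|z_i|)/3$ on that circle. Hence $|f|\lesssim f(y)$ there.

For $c\ge16a$, take $y=2a$ and $y=c/2$. Cauchy's estimates bound the Laurent coefficients:
$$|f_i|\lesssim\min\{f(a)(2a)^{-i},\ f(c)(c/2)^{-i}\},\qquad i\in\mathbb Z.$$
Summation gives (15). For $4a\le b\le c/4$ it also gives (14) and
$$f(b)\lesssim(b/a)f(a)+(b/c)^2f(c).$$
When $b$ is within a factor $4$ of $a$ or $c$, both inequalities follow directly from (13). The same argument applies to $(1+z/r)f$, for which the last inequality yields (16). $\square$

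### B. Growth on a Plane

**Lemma 4.** Let $V$ be a plane with $S_V$ pole-free on $(a,c)$. Put $\lambda=\lambda_{\min}(S_V(c))$ and $\rho^2=\max_{e\in V\setminus\{0\}}f_e(a)/f_e(c)$. Then
$$\|S_V(c)\|\lesssim\Gamma^2\rho^2\lambda.$$

*Proof.* Rescale $z$ so that $c=1$. Since $\psi(1)^2=\lambda\|S_V(1)\|$, the claim is
$$\psi(1)\lesssim\Gamma\rho\lambda.$$

First, $\psi(1)\lesssim\Gamma\lambda$. This is clear if $\|S_V(1)\|\le4\lambda$. Otherwise, for $\mu=2\lambda$, one has $\det(S_V(1)-\mu I)\le-\psi(1)^2/2$. The quadratic in (11) then has a real root with $|\omega|\ge\psi(1)/\sqrt2$, and (11) forces $2\lambda>|\omega|/(4\Gamma)$. So it remains to treat $\rho$ below a small constant.

Put $\hat S=S_V(1)^{-1/2}S_VS_V(1)^{-1/2}$. By (13), $a^2\le\det\hat S(a)\le\rho^4$, so $4a\le\rho\le1/4$. By (15) and polarization,
$$\hat S(z)=zS_1+O(\rho^2)\quad\text{on }|z|=\rho,$$
where $S_1$ is real and symmetric with $\|S_1\|\lesssim1$. The matrix $\hat S(\rho)/\rho$ is positive definite, and its determinant is at least one by (13). Hence both eigenvalues of $S_1$ are positive and $\asymp1$.

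Put
$$\beta=\psi(1)\sqrt{\det S_1}\asymp\psi(1),\qquad\chi=\tfrac12\operatorname{tr}\big(\lambda S_1^{-1}S_V(1)^{-1}\big)\asymp1.$$
Let $\mu=\theta\rho^2\lambda$ with $0\le\theta\le\theta_0$. The constant $\theta_0\ge1$ is chosen below, and $\rho$ is then taken small enough that $\theta_0^2\rho\le1$. Expanding the determinant shows that, on $|z|=\rho$, the function $\det(S_V-\mu I)$ has a continuous square root
$$\psi_\theta(z)=\beta\big(z-\theta\chi\rho^2+O(\rho^2)\big).$$
The error constant is independent of $\theta_0$. Continuation from $z=\rho$ shows that $\psi_0=\psi$ on the right half of the circle.

Now fix $z=j\rho$. By Lemma 2,
$$|\operatorname{Im}\phi|<\operatorname{Re}\psi_0\lesssim\beta\rho^2.$$
Choose $\theta_0$ so large that $\operatorname{Re}\psi_{\theta_0}<-|\operatorname{Im}\phi|$. The roots $-\phi\pm j\psi_\theta$ of the quadratic in (11) have imaginary parts $-\operatorname{Im}\phi\pm\operatorname{Re}\psi_\theta$. So each root is real for some $\theta\in[0,\theta_0]$.

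For small $\rho$, $\operatorname{Im}\psi_\theta\ge\beta\rho/2$ for all these $\theta$. The two real values therefore differ by at least $\beta\rho$, and one of them has $|\omega|\ge\beta\rho/2$. By (11),
$$\theta_0\rho^2\lambda>\frac{\beta\rho}{8\Gamma},$$
which is the claim. $\square$

**Lemma 5.** Let $V$ be a plane, $0<a<b$ and $c=\Gamma^2b$.

i) If $S_V$ is pole-free on $(a,c)$, then $\|S_V(b)\|\lesssim\|S_V(a)\|$.

ii) If $(1+z/r)S_V$ is pole-free on $(a,c)$ for some $r\in[b,c)$, then $\|S_V(b)\|\lesssim(b/a)\|S_V(a)\|$.

*Proof.* Put $M=\|S_V(a)\|$ and $\lambda=\lambda_{\min}(S_V(c))$.

In case i), Lemma 4 applies with $\rho^2\le M/\lambda$. So $\|S_V(c)\|\lesssim\Gamma^2M$, and (14) gives the claim.

In case ii), apply Lemma 4 on $(r,c)$, and bound its $\rho^2$ by (16) at the point $r$. This gives
$$\frac{\|S_V(c)\|}\lambda\lesssim\Gamma^2\Big(\frac{rM}{a\lambda}+\frac rc\Big).$$
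If the first term in parentheses is the larger, then $\|S_V(c)\|\lesssim\Gamma^2rM/a$. If the second is the larger, use $\psi(c)\le cM/a$ from (13), together with $c/r\le\Gamma^2$, to get the same bound:
$$\|S_V(c)\|=\psi(c)\sqrt{\frac{\|S_V(c)\|}\lambda}\lesssim\frac{cM}a\,\Gamma\sqrt{\frac rc}\le\Gamma^2\frac{rM}a.$$
Substituting this bound into (16) proves ii). $\square$

### C. Counting the Poles

**Lemma 6.** Let $W$ be a real subspace and $0<a<b$. Suppose $f_e(b)\lesssim f_e(a)$ on a subspace of codimension at most $k$ in $W$. If $k=1$, suppose also that $f_e(b)\lesssim(b/a)f_e(a)$ on $W$. Then
$$\det S_W(b)\lesssim(b/a)^k\det S_W(a).$$

*Proof.* Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $S_W(a)^{-1}S_W(b)$. By the min-max principle, $\theta_i\lesssim1$ for $i>k$. With the extra hypothesis, this settles $k\le1$.

By (13), $\theta_1\le(b/a)^2$. If $\dim W\ge2$, then (13) on the plane of the first two eigenvectors gives $\theta_1\theta_2\le(b/a)^2$. Hence $\theta_i\le b/a$ for $i\ge2$, and $\theta_1\cdots\theta_i\le(b/a)^{\max(i,2)}$. This settles $k\ge2$. $\square$

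Let $\Pi(r)$ be the product of the $m-1$ largest eigenvalues of $S(r)$. For a hyperplane $W$ with unit normal $w$,
$$\det S_W(r)=\det S(r)\cdot w^TS(r)^{-1}w\le\Pi(r).\tag{17}$$
Put $r_*=r_d/\Gamma^2$ and $\pi_i=\min(1,r_*/r_i)$, so that $\pi_d=\Gamma^{-2}$. Inequality (10) follows by bounding $\Pi(r_*)$ from both sides.

*Step 1 (one interval).* Suppose $(a,b)$ contains no $r_i$ and $(a,\Gamma^2b)$ contains $k$ of them. It is claimed that
$$\Pi(b)\lesssim(b/a)^k\,\Pi(a).\tag{18}$$
Let $U$ be given by (F) for $(a,\Gamma^2b)$. Choose three unit vectors:

- $e_0$ minimizes $f_e(a)$ in $U$, and is arbitrary if $U=\{0\}$;
- $e_1$ minimizes $f_e(a)$ in $\mathbb R^m$;
- $e_2$ minimizes $f_e(b)$ in $\mathbb R^m$.

As in Bang's plank lemma, choose their signs to maximize $\|e_0+e_1+e_2\|$. Then $e_i^T(e_0+e_1+e_2)\ge1$ for each $i$. So the normalized sum $w$ satisfies $w^Te_i\ge1/3$. Put $W=w^\perp$. By (17), $\det S_W(b)\ge\Pi(b)/9$.

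Let $e\in W\cap U$ be a unit vector and $V=\operatorname{span}(e,e_0)$. Then $(e^Te_0)^2\le8/9$, and $e_0$ is a lowest eigenvector of $S_V(a)$. Hence $f_e(a)\ge\|S_V(a)\|/9$. Lemma 5 i) now gives $f_e(b)\lesssim f_e(a)$ on $W\cap U$, which has codimension at most $k$ in $W$.

If $k=1$, the same argument with $e_1$ and Lemma 5 ii) gives $f_e(b)\lesssim(b/a)f_e(a)$ on all of $W$. Lemma 6 and (17) then prove (18).

*Step 2 (upper bound).* Divide $(0,r_*)$ at the points $r_i$ and $r_i/\Gamma^2$. There are at most $2d+1$ pieces. For a piece $(a,b)$, the integer $k$ in (18) is the number of intervals $(r_i/\Gamma^2,r_i)$ that contain it. On the first piece $k=0$, so one may let $a\to0$. Multiplying the inequalities (18) gives
$$\Pi(r_*)\lesssim\eta^{m-1}\prod_{i=1}^d\frac{\min(r_i,r_*)}{r_i/\Gamma^2}=\eta^{m-1}\Gamma^{2(d-1)}\prod_{i<d}\pi_i.\tag{19}$$

*Step 3 (lower bound).* Let $W$ be a real subspace such that $QW$ has a real realization using only the eigenvalues of $A_Q$ indexed by a set $\mathcal I$. Then
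$$\det S_W(r_*)\gtrsim\prod_{i\in\mathcal I}\pi_i.\tag{20}$$
To see this, divide $(r_*,\infty)$ at the points $r_i$ with $i\in\mathcal I$. For a piece $(a,b)$, let $k$ be the number of indices $i\in\mathcal I$ with $r_i>a$. Apply (F) to this realization on $(a,\infty)$, and let $c\to\infty$ in (14) and (16). This verifies the hypotheses of Lemma 6. On the last piece $k=0$, so one may let $b\to\infty$. Multiplying over the pieces and using $\det S_W(\infty)\ge1$ proves (20).

Let $y$ be a left eigenvector of $A_Q$ for an eigenvalue of least modulus. The real subspace $\mathcal X=\{\xi\in\mathbb R^d:y^*\xi=0\}$ is invariant under $A_Q$.

If this eigenvalue is real, choose a hyperplane $W$ with $B_QW\subset\mathcal X$. Then (20) holds with $\mathcal I=\{1,\dots,d-1\}$, and (17) gives
$$\Pi(r_*)\gtrsim\prod_{i<d}\pi_i.\tag{21}$$

If it is not real, then $\pi_{d-1}=\pi_d$. Choose $W$ of codimension two with $B_QW\subset\mathcal X$; an empty determinant is read as one. Then (20) holds for $W$ with $\mathcal I=\{1,\dots,d-2\}$, and for $\mathbb R^m$ with all indices. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $S(r_*)$. By interlacing,
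$$\Pi(r_*)^2\ge(\lambda_1\cdots\lambda_m)(\lambda_3\cdots\lambda_m)\ge\det S(r_*)\det S_W(r_*)\gtrsim\Big(\prod_{i<d}\pi_i\Big)^2.$$
So (21) holds in this case too.

Comparing (19) with (21) gives (10), that is, $\eta^{-1}\lesssim\Gamma^{2\nu}$. The two choices of $\eta$ give $\kappa\lesssim\Gamma^{2\nu}$ and $\kappa\lesssim\Gamma^{2\nu-1}$, respectively. $\square$
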